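# Distributionally Robust Batch Contextual Bandits Create Their Own Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that is optimal against a KL shift of radius $\delta$ can be learned from $n$ logged observations with regret of order $\sqrt{V/n}$, where $V$ is the dimension of the policy class. This is also the rate without robustness. In this paper, we show that robust learning is polynomially easier than standard learning when the actions differ in risk, as different posted prices do. If the risks are separated by $\lambda$, the minimax robust regret has order

$$\frac1{\sqrt n}+\min\left\{\sqrt{\frac Vn},\ \frac{(V/n)^{2/3}}{(\lambda^2\sqrt\delta)^{1/3}}\right\},$$

with no logarithmic factors, while the standard regret in the same model remains of order $\sqrt{V/n}$. We assume neither a margin condition nor correct specification. We first prove that robust optimality itself forces a margin, and that near-optimal robust policies are almost nested. We then give a tuning-free algorithm that attains the rate by splicing policies together, and a matching lower bound for every two-action class. For some classes, no algorithm that stays inside the class can improve on $\sqrt{V/n}$. Finally, we show that finite smoothness suffices to learn the unrestricted optimal robust policy at rate $n^{-1/2}$, which is impossible without robustness.

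## 1 Introduction

A policy learned from logged data is often deployed in a population different from the one that produced the data. Si, Zhang, Zhou and Blanchet [17] proposed to value a policy by its worst expected reward over a KL ball of radius $\delta$. They learned the best policy in a class $\Pi$ with regret $O(\kappa(\Pi)/\sqrt n)$, where the entropy integral $\kappa(\Pi)$ has order $\sqrt V$ for a class of dimension $V$. They also proved a matching lower bound.

That lower bound uses two actions whose rewards take the same two values. The robust value is then a monotone function of the mean, so the standard optimal policy is already optimal for the robust problem. Robustness matters when some actions are riskier than others, as in two settings from [17]:

- *Feature-based pricing.* A high price earns a large revenue occasionally, and a low price earns a small revenue often. When the two are equally attractive, the high price is the riskier one.
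- *Actions with different noise levels.* In the simulations of [17], each action has its own variance, and the robust policy moves toward the less noisy actions.

This leads to our question: *when robustness changes the decision, does it also change the amount of data needed to make it?*

### 1.1 Main Challenges

Rates faster than $\sqrt{V/n}$ usually rest on two assumptions.

1. **A margin condition.** Few contexts are close to a tie between actions. We allow arbitrary demand curves and mean rewards, so every context may be close to a tie in expected reward.
2. **Correct specification.** The class contains the unrestricted optimal policy. We allow any class, so very different policies may be almost equally good.

The robust objective adds a third difficulty. Its dual variable depends on the policy, and near-optimal policies can have very different dual variables. An analysis therefore cannot localize around a single optimum.

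### 1.2 Our Message and Managerial Insights

Robustness makes learning easier. The following table gives the minimax regret when the radius and the risk separation are fixed.

| Benchmark | Standard ($\delta=0$) | Robust ($\delta>0$) |
|---|---|---|
| Best policy in a class of dimension $V$ | $\sqrt{V/n}$ | $n^{-1/2}+(V/n)^{2/3}$ |
| Best of all policies, $\beta$-smooth rewards on $[0,1]^p$ | at least $n^{-\beta/(2\beta+p)}$ | $n^{-1/2}+n^{-2\beta/(3\beta+p)}$ |

Each column measures regret in its own objective. The upper bounds allow any fixed number of actions. The lower bounds use two prices and hold when the radius and separation are below a universal constant.

The intuition is as follows. For small $\delta$, the robust value is roughly the mean minus $\sqrt{2\delta\cdot\text{variance}}$. This is convex in the variance, so risky decisions are complements: the more risk a policy carries, the cheaper the next unit becomes. If a fraction $\rho$ of the customers is tied between a safe and a risky action, moving them together gains about $\gamma\rho^2$, where $\gamma=\lambda^2\sqrt\delta$. Fitting noise on these customers loses about $\sqrt{V\rho/n}$. The loss minus the gain is at most of order $(V/n)^{2/3}\gamma^{-1/3}$.

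For a decision maker, this means that a given dataset supports finer personalization under the robust objective. Regret $t$ requires on the order of $t^{-2}+Vt^{-3/2}\gamma^{-1/2}$ observations when $t\le\gamma$, compared with $Vt^{-2}$. The improvement begins once $\delta$ exceeds $V/(\lambda^4n)$. Classes of dimension up to $\sqrt\gamma\,n^{1/4}$ have the same rate as a choice between two policies.

### 1.3 Related Work

The framework and estimator are those of [17]. Kallus et al. [10] extended them to unknown propensities. Root-$n$ guarantees, with the class complexity multiplying the rate, are also known for concept drift [22], rank-dependent welfare [12] and Lipschitz risk functionals [21]. The last of these concludes that risk aversion adds no statistical cost. The lower bounds in this literature concern models without a risk ordering, so they do not conflict with our results.

The closest fast rates are those of Mandal [14], for robustness to covariate shift, and Fan, Qi and Xu [6], for lower-tail welfare. Both assume a margin condition, following [11, 18]. The exponents $2/3$ and $2\beta/(3\beta+p)$ are the classical ones for a margin of exponent one [2, 18]. Here that margin is a consequence of robust optimality. Luedtke and Chambaz [13] obtain $o(n^{-1/2})$ regret without a margin for a fixed distribution, whereas our bounds are uniform.

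Several ideas in the proofs have precedents. Audibert [1] showed that leaving the class can exploit curvature. Bousquet and Zhivotovskiy [3] and Sawarni et al. [16] obtain fast rates by combining near-optimal rules with the help of a rewarded abstention option. Our policies are deterministic and use only the original actions. Our ordering is a quantitative form of the single-crossing comparison of Diamond and Stiglitz [4], and Lemma 2 is an approximate form of monotone comparative statics [15]. Bounding entropy through a disagreement region follows [7]. The principle that stability of an optimum limits near-ties also underlies the Coulomb gap in physics [5].

## 2 A Distributionally Robust Formulation with Risk-Ordered Actions

### 2.1 Batch Contextual Bandits

The actions are $\mathcal A=\{1,\dots,d\}$. The context $X\in\mathcal X$ and the potential rewards $Y(1),\dots,Y(d)$ have joint law $P_0$, with context marginal $P_X$. We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$, where $A_i$ is drawn from a known policy $\pi_0(\cdot\mid X_i)$ and $Y_i=Y_i(A_i)$.

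**Assumption 1.** The potential rewards lie in $[0,1]$ and are independent of $A$ given $X$. Moreover, $\pi_0(a\mid x)\ge\eta>0$ for all $a,x$.

A policy is a measurable map $\pi:\mathcal X\to\mathcal A$, and $\overline\Pi$ is the set of all policies. A class $\Pi$ has *dimension at most* $V\ge1$ if each family $\{\pi^{-1}(a):\pi\in\Pi\}$ has VC dimension at most $V$. As usual, we take suprema over policy classes to be measurable.

### 2.2 Distributionally Robust Policy Learning

For $\delta>0$, strong duality [9; 17, Lemma 1] expresses the robust value as

$$Q(\pi)=\inf_{\mathrm{KL}(P\|P_0)\le\delta}\mathbf E_P[Y(\pi(X))]=\sup_{\alpha>0}\phi(\pi,\alpha),\qquad \phi(\pi,\alpha)=-\alpha\log\mathbf E\,e^{-Y(\pi(X))/\alpha}-\alpha\delta .$$

Write $Q(\Pi)=\sup_{\pi\in\Pi}Q(\pi)$. The regret is $R(\pi)=Q(\Pi)-Q(\pi)$, also for $\pi\notin\Pi$. A maximizer of $Q$ over $\overline\Pi$ is a *Bayes DRO policy*.

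Let $\hat\mu_\pi$ be the probability measure with mass proportional to $w_i(\pi)=\mathbf 1\{\pi(X_i)=A_i\}/\pi_0(A_i\mid X_i)$ at $Y_i$. If all weights vanish, let it be the point mass at zero. Replacing the law of $Y(\pi(X))$ by $\hat\mu_\pi$ defines $\hat\phi$ and $\hat Q$. The learner of [17] is

$$\hat\pi\in\arg\max_{\pi\in\Pi}\hat Q(\pi).$$

**Assumption 2.** There is $\bar\theta<\infty$ such that, for every policy, $\phi(\pi,\cdot)$ is maximized at some $\alpha=1/\theta_\pi$ with $\theta_\pi\le\bar\theta$.

A condition of this kind is also used in [22]. It holds with $\bar\theta=1$ if all conditional reward variances are at least $4\delta$. It also holds, for every $\delta$, if the conditional reward densities are bounded above and away from zero on $[0,1]$. Appendix A.2 checks both claims.

Let $\operatorname{Var}^\pi_s$ be the variance of $Y(\pi(X))$ after its law is tilted by $e^{-sy}$. At $\alpha=1/\theta$ we have $\partial_\alpha\phi=\int_0^\theta s\operatorname{Var}^\pi_s\,ds-\delta$. Since these variances are at most $1/4$,

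$$\int_0^{\theta_\pi}s\operatorname{Var}^\pi_s\,ds=\delta,\qquad \sqrt{8\delta}\le\theta_\pi\le\bar\theta .\tag{1}$$

### 2.3 Risk-Ordered Actions

The exponential utility with risk aversion $\theta$ is $u_\theta(y)=(1-e^{-\theta y})/\theta=\int_0^ye^{-\theta s}ds$. Define

$$U_a(x,\theta)=\mathbf E[u_\theta(Y(a))\mid X=x],\qquad U(\pi,\theta)=\mathbf E\,u_\theta(Y(\pi(X))).$$

The advantage of $b$ over $a$ is $D^{ab}(x,\theta)=U_b(x,\theta)-U_a(x,\theta)$. For a measurable segment $S\subset\mathcal X$, put $D^{ab}_S(\theta)=\int_SD^{ab}(x,\theta)\,dP_X$.

**Assumption 3 (Risk ordering).** There are $\lambda\in(0,1]$ and $L\ge0$ such that one of the following holds for all $a<b$ and $\theta\in(0,\bar\theta]$.

1. *Contextwise:* $\partial_\theta D^{ab}(x,\theta)\le L|D^{ab}(x,\theta)|-\lambda$ for every $x$.
2. *Segmentwise:* $\partial_\theta D^{ab}_S(\theta)\le L|D^{ab}_S(\theta)|-\lambda P_X(S)$ for every $S$.

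In words, when two actions are tied, more risk aversion favors the lower one. The assumption does not limit the number of ties: at any prescribed $\theta$, all contexts may be tied.

**Example 1 (Pricing).** Let $0<y_1<\dots<y_d\le1$ be prices. The reward $Y(a)$ equals $y_a$ with probability $q_a(X)$ and zero otherwise, where the functions $q_a\ge\underline q>0$ are arbitrary. Both forms of Assumption 3 hold with $L=1$ and

$$\lambda=\tfrac12\,\underline q\,e^{-\bar\theta}\min_{a<b}y_b(y_b-y_a).$$

**Example 2 (Different noise levels).** Let $Y(a)=\mu_a(X)+\sigma_a\xi_a\in[0,1]$, with $0<\sigma_1<\dots<\sigma_d$ and arbitrary functions $\mu_a$. Suppose the $\xi_a$ are independent of $X$ and share a bounded nondegenerate law. Then Assumption 3.1 holds. This is the simulation model of [17] with bounded noise in place of Gaussian noise.

Assumptions 1–3 are in force in all upper bounds. The letter $C$ denotes constants that depend only on $d,\eta,\bar\theta,L$. We set

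$$\gamma=\lambda^2\sqrt\delta,\qquad r_n=(V/n)^{2/3}\gamma^{-1/3}.$$

By (1), $\delta\le C$ and $\gamma\le C$.

## 3 The Structure of Near-Optimal Robust Policies

### 3.1 An Automatic Margin

For a benchmark $\bar Q\in[0,1]$, define the deficit

$$G(\pi,\theta)=\frac{1-e^{-\theta\bar Q-\delta}}{\theta}-U(\pi,\theta).$$

Changing a policy from $a$ to $b$ on $S$ subtracts $D_S^{ab}$ from its deficit. The next lemma says that a small deficit must also be flat in $\theta$, since otherwise a nearby dual variable would beat the benchmark.

**Lemma 1.** If $Q(\pi)\le\bar Q$, then

1. $G(\pi,\theta)\ge0$ for all $\theta>0$;
2. $G(\pi,\theta_\pi)\le\bar Q-Q(\pi)$;
3. $|\partial_\theta G(\pi,\theta)|\le C\delta^{-1/4}\sqrt{G(\pi,\theta)}$ for all $\theta\ge\sqrt{8\delta}$.

Switching between tied actions of different risk changes the slope of the deficit without changing its value. Lemma 1 therefore limits the mass of ties.

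**Proposition 1 (Automatic margin).** Suppose Assumption 3.1 holds. Let $\bar\pi$ be a Bayes DRO policy and $\theta^*=\theta_{\bar\pi}$. Let $\operatorname{gap}(x)$ be the difference between the two largest of $U_1(x,\theta^*),\dots,U_d(x,\theta^*)$. Then

$$P_X(\operatorname{gap}\le t)\le Ct/\gamma\qquad\text{for all }t\ge0.$$

In particular, ties have probability zero at the robust optimum.

### 3.2 Near-Optimal Policies Are Almost Nested

A restricted class may not contain the switched policies used in this argument. We enlarge it as follows.

**Definition 1 (Splicing).** A *splice* of $\pi$ and $\pi'$ is a policy $x\mapsto g(\pi(x),\pi'(x))$, where $g(a,b)\in\{a,b\}$ for all $a,b$. Let $\Pi^0=\Pi$, and let $\Pi^{j+1}$ consist of all splices of two members of $\Pi^j$.

With two actions, the splices are $\pi$, $\pi'$, $\min(\pi,\pi')$ and $\max(\pi,\pi')$. In general, the classes $\Pi^j$ increase and $(\Pi^j)^l=\Pi^{j+l}$. We measure the value available outside $\Pi$ by

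$$\Delta=\Delta(\Pi)=\begin{cases}Q(\overline\Pi)-Q(\Pi)&\text{under Assumption 3.1},\\[2pt] \sup_{j\ge0}2^{-3j/4}\big(Q(\Pi^j)-Q(\Pi)\big)&\text{under Assumption 3.2}.\end{cases}$$

If both forms hold, either definition may be used. Let $m(\pi)=\mathbf E\,\pi(X)$ be the average risk rank of a policy.

**Lemma 2 (Approximate nesting).** Let $\pi_1,\dots,\pi_k\in\Pi$, with $k\le2^j$ and $\theta_{\pi_1}\le\dots\le\theta_{\pi_k}$. Put $\bar Q=Q(\overline\Pi)$ under Assumption 3.1, and $\bar Q=Q(\Pi^{j+1})$ under Assumption 3.2. If $Q(\pi_i)\ge\bar Q-\zeta$ for all $i$, then

$$m(\max_i\pi_i)\le m(\pi_1)+C\sqrt{k\zeta/\gamma},\qquad m(\min_i\pi_i)\ge m(\pi_k)-C\sqrt{k\zeta/\gamma}.$$

The error grows like $\sqrt k$, whereas a union bound over pairs would give $k$. This is what removes logarithms from our rates.

Let $N(r,\Gamma,P)$ be the least number of sets of diameter at most $r$ that cover a policy class $\Gamma$, in the distance $P(\pi\ne\pi')$. Write $\Pi(t)=\{\pi\in\Pi:R(\pi)\le t\}$.

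**Theorem 1.** Let $t>0$ and $\rho=\sqrt{(t+\Delta)/\gamma}$. For every $r\in(0,1]$,

$$N(r,\Pi(t),P_X)\le\frac Cr\,\max\left\{1,\frac{C\rho}{r}\right\}^{8dV}.$$

Above the scale $\rho$, the near-optimal policies thus behave like a one-parameter family. The proofs for this section are in Appendix A.3.

## 4 Distributionally Robust Policy Learning

If splicing adds little value, Theorem 1 says that $\Pi$ is easy to learn. If it adds much value, that surplus can pay for learning a larger class. Algorithm 1 lets the data choose between these cases.

> **Algorithm 1: Distributionally Robust Policy Learning with Splicing**
>
> 1. **Input:** the dataset with $n\ge2$, the logging policy $\pi_0$, the class $\Pi$ and the radius $\delta$.
> 2. Split the data into two halves, with estimators $\hat Q_1$ and $\hat Q_2$.
> 3. For $j=0,\dots,\lfloor\log_2n\rfloor$, compute $\hat\pi_j\in\arg\max_{\pi\in\Pi^j}\hat Q_1(\pi)$.
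> 4. **Return** the candidate $\tilde\pi$ that maximizes $\hat Q_2(\hat\pi_j)-j/\sqrt n$.

The algorithm does not need $\lambda$, $L$, $\bar\theta$, $V$ or the order of the actions. As in the theory of [17], we analyze exact maximizers and make no computational claim.

### 4.1 Statistical Performance Guarantee

Fix $\varepsilon\in(0,1)$ and write $\ell_n=\sqrt{\log(2/\varepsilon)/n}$. The first guarantee concerns the unmodified learner of [17].

**Theorem 2.** Under either form of Assumption 3, with probability at least $1-\varepsilon$,

$$R(\hat\pi)+|\hat Q(\hat\pi)-Q(\Pi)|\le C\left(\ell_n+r_n+r_n^{3/4}\Delta^{1/4}\right).$$

In particular, $\hat\pi$ has regret $O(\ell_n+r_n)$ whenever $\Pi$ contains a Bayes DRO policy. This covers Example 2 with linear means and the linear policy class. Algorithm 1 removes the term involving $\Delta$ for every class.

**Theorem 3.** Under Assumption 3.2, for every class $\Pi$ of dimension at most $V$, with probability at least $1-\varepsilon$,

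$$R(\tilde\pi)\le C\left(\sqrt{\frac{\log(2/\varepsilon)}n}+\min\left\{\sqrt{\frac Vn},\ \frac{(V/n)^{2/3}}{(\lambda^2\sqrt\delta)^{1/3}}\right\}\right).$$

Neither learner depends on $\varepsilon$, so both bounds also hold in expectation with $n^{-1/2}$ in place of $\ell_n$. The proofs are in Appendix A.4.

### 4.2 Statistical Lower Bound

Let $\mathcal P(\lambda)$ consist of the pricing problems with two prices $y_1=1-50\lambda$ and $y_2=1$, purchase probabilities in $[1/8,7/8]$, and $\pi_0\equiv1/2$. For $\lambda\le1/100$ and $0<\delta\le1/160$, they satisfy Assumptions 1, 2 and both forms of 3, with separation $\lambda$ and $\bar\theta=L=1$.

**Theorem 4.** There are universal constants $c,c_0>0$ such that the following hold for $0<\lambda,\delta\le c_0$ and $n\ge V\ge1$.

1. For every two-action class $\Pi$ of VC dimension $V$, and every learner $\check\pi$ with values in $\overline\Pi$,
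$$\sup_{\mathcal P(\lambda)}\mathbf E\,R(\check\pi)\ge c\left(n^{-1/2}+\min\{\sqrt{V/n},\,r_n\}\right).$$
For the standard objective, $\delta=0$, the lower bound is $c\sqrt{V/n}$.
2. There is a class $\Pi$ of VC dimension $V$ such that every learner with values in $\Pi$ has $\sup_{\mathcal P(\lambda)}\mathbf E\,R(\check\pi)\ge c\sqrt{V/n}$.

Thus Theorem 3 is sharp simultaneously in $n$, $V$, $\lambda$ and $\delta$, and leaving the class is necessary in general. The proof is in Appendix A.5.

## 5 Extension to the Bayes DRO Policy

In [17], the Bayes DRO policy serves as a simulation benchmark. We now determine how fast it can be learned under smoothness. Proposition 1 squares the approximation error of a polynomial fit, and Theorem 2 controls the estimation error.

Let $\mathcal X=[0,1]^p$, with $P_X$ arbitrary. Divide $\mathcal X$ into cubes of side $h=1/\lceil n^{1/(3\beta+p)}\rceil$. Let $\Pi_h$ contain the policies that, on each cube, choose the largest of $d$ polynomial scores of degree less than $\beta$, breaking ties by index.

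**Theorem 5.** Suppose Assumption 3.1 holds, and every $U_a(\cdot,\theta)$ with $\theta\le\bar\theta$ lies in the $\beta$-Hölder ball of radius $H$. The learner $\hat\pi$ over $\Pi_h$ satisfies

$$\mathbf E\big[Q(\overline\Pi)-Q(\hat\pi)\big]+\mathbf E\big|\hat Q(\hat\pi)-Q(\overline\Pi)\big|\le C'\left(n^{-1/2}+n^{-2\beta/(3\beta+p)}\right),$$

where $C'$ also depends on $\gamma,\beta,p,H$.

For fixed $0<\lambda,\delta\le c_0$ and $H$ large enough, this regret rate is minimax optimal over the problems in $\mathcal P(\lambda)$ whose purchase probabilities lie in that Hölder ball. For $\delta=0$, the minimax regret over the same problems is at least of order $n^{-\beta/(2\beta+p)}$.

When $\beta\ge p$, both the Bayes DRO policy and its value are therefore learned at rate $n^{-1/2}$. For example, with one covariate and Lipschitz demand, robust pricing has regret of order $n^{-1/2}$, while standard pricing has regret at least of order $n^{-1/3}$. The proof is in Appendix A.6.

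## 6 Conclusion

A KL-robust objective links the decisions in different contexts through one dual variable. When actions differ in risk, this link creates a margin and makes near-optimal policies almost nested. We have determined the resulting minimax regret up to constants.

Three questions remain open here: the sharp dependence on the overlap and the number of actions, the case of unknown propensities, and a computationally efficient version of Algorithm 1.

## Appendix A: Proofs of Main Results

### A.1 Auxiliary Results

Besides Sauer's lemma and McDiarmid's inequality, we use three standard results.

*Haussler's bound* [8]. A family of sets of VC dimension $V$ has $r$-packing number at most $e(V+1)(2e/r)^V$ in $L^1(P)$, for every $P$. Applying this to each action gives

$$N(r,\Pi,P)\le(C/r)^{dV},\qquad 0<r\le1.\tag{2}$$

*Symmetrization and Dudley's bound* [20, Chapters 4–5]. Let $\mathcal F$ be a class of functions with values in $[0,B]$, and let $P_n$ be the empirical measure. If $\mathcal N(s)$ is the covering number of $\mathcal F$ in $L^2(P_n)$, then

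$$\mathbf E\sup_{f\in\mathcal F}|P_nf-Pf|\le\frac C{\sqrt n}\left(B+\mathbf E\int_0^B\sqrt{\log\mathcal N(s)}\,ds\right).\tag{3}$$

*Assouad's lemma* [19, Theorem 2.12]. Suppose sample laws are indexed by $\omega\in\{\pm1\}^v$, and laws whose indices differ in one coordinate have KL divergence at most $1/2$. Then every estimator of $\omega$ has expected Hamming error at least $v/4$ for some $\omega$.

**Lemma A1.** Let $f$ be continuously differentiable on $(0,\bar\theta]$ with $f'\le L|f|$, and let $\theta\le\theta'$. If $f(\theta)<0$, then $f(\theta')\le e^{-L\bar\theta}f(\theta)$. If $f(\theta')>0$, then $f(\theta)\ge e^{-L\bar\theta}f(\theta')$.

*Proof.* The function $e^{Ls}f(s)$ is nonincreasing wherever $f<0$. In the first case, $f$ therefore stays negative to the right of $\theta$, and the bound follows. Likewise, $e^{-Ls}f(s)$ is nonincreasing wherever $f>0$, which gives the second claim. ∎

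**Lemma A2.** The class $\Pi^j$ has dimension at most $C(j+1)2^jV$.

*Proof.* A member of $\Pi^j$ is determined by $k=2^j$ members of $\Pi$ and $k-1$ maps $g$. If $zV$ points are shattered, with $z\ge1$, Sauer's lemma gives $2^{zV}\le2^{d^2k}(ez)^{dVk}$. Hence $z\le d^2k+dk\log_2(ez)$, which implies $z\le Ck\log(2k)$. ∎

### A.2 Verification of the Assumptions in Section 2

*Assumption 2.* Since $\phi$ is concave in $\alpha$ and tends to $-\infty$ as $\alpha\to\infty$, it suffices that $I(\bar\theta)\ge\delta$, where $I(\theta)=\int_0^\theta s\operatorname{Var}_s^\pi ds$.

The tilted law has density at least $e^{-s}$ with respect to the original law, so

$$\operatorname{Var}^\pi_s\ge e^{-s}\operatorname{Var}^\pi_0.\tag{4}$$

As $\int_0^1se^{-s}ds>1/4$, conditional variances of at least $4\delta$ give $I(1)\ge\delta$. In $\mathcal P(\lambda)$, the conditional variances are at least $7/256>1/40$.

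If the reward density lies in $[\underline b,\bar b]$ and $\theta\ge1$, then $\underline b/(2\theta)\le\mathbf Ee^{-\theta Y}\le\bar b/\theta$ and $\mathbf E[\theta Ye^{-\theta Y}]\le\bar b/\theta$. Therefore

$$I(\theta)=-\log\mathbf Ee^{-\theta Y}-\frac{\mathbf E[\theta Ye^{-\theta Y}]}{\mathbf Ee^{-\theta Y}}\ge\log\frac\theta{\bar b}-\frac{2\bar b}{\underline b},$$

which tends to infinity uniformly in $\pi$.

*Example 1.* Here $U_a(x,\theta)=q_a(x)u_\theta(y_a)$. Let $\nu_a\le y_a/2$ be the mean of the density proportional to $e^{-\theta s}$ on $[0,y_a]$. Since $\int_0^{y_a}(s-\nu_a)e^{-\theta s}ds=0$,

$$\partial_\theta D^{ab}(x,\theta)+\nu_aD^{ab}(x,\theta)=-q_b(x)\int_{y_a}^{y_b}(s-\nu_a)e^{-\theta s}ds\le-\tfrac12\underline q\,e^{-\bar\theta}y_b(y_b-y_a).$$

This gives Assumption 3.1. Because $\nu_a$ does not depend on $x$, integration over $S$ gives Assumption 3.2.

*Example 2.* Let $K(s)=\log\mathbf Ee^{-s\xi_1}$ and $c_a=\mu_a(x)-K(\theta\sigma_a)/\theta\in[0,1]$, so that $D^{ab}=\int_{c_a}^{c_b}e^{-\theta s}ds$. The derivative of $c_a$ in $\theta$ is

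$$c_a'=-\theta^{-2}\int_0^{\theta\sigma_a}sK''(s)\,ds\in[-1/8,0].$$

Consequently,

$$\partial_\theta D^{ab}=-\int_{c_a}^{c_b}se^{-\theta s}ds-\theta c_a'D^{ab}+e^{-\theta c_b}(c_b'-c_a').$$

The first two terms sum to at most $(1+\bar\theta/8)|D^{ab}|$. The last is at most $-\frac12e^{-\bar\theta}(\sigma_b^2-\sigma_a^2)\min_{[0,\bar\theta\sigma_d]}K''$, a negative constant.

### A.3 Proofs of the Structural Results in Section 3

*Proof of Lemma 1.* We have $\theta G(\pi,\theta)=\mathbf Ee^{-\theta Y(\pi(X))}-e^{-\theta\bar Q-\delta}$. Thus part 1 restates $\phi(\pi,1/\theta)\le\bar Q$. At $\theta=\theta_\pi$,

$$G(\pi,\theta)=e^{-\delta}\big(e^{-\theta Q(\pi)}-e^{-\theta\bar Q}\big)/\theta\le\bar Q-Q(\pi),$$

which is part 2.

For part 3, write

$$G(\theta)=\frac{1-e^{-\delta}}\theta+e^{-\delta}u_\theta(\bar Q)-U(\pi,\theta).$$

On $[0,1]$ we have $-1/2\le\partial_\theta u_\theta\le0$ and $0\le\partial_\theta^2u_\theta\le1/3$. Hence $|G'|\le1$ for $\theta\ge\sqrt{8\delta}$, and $G''\le2\delta/\theta^3+1/3\le C\delta^{-1/2}$ for $\theta\ge\sqrt\delta$.

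If $G(\theta)\ge\sqrt\delta$, the bound $|G'|\le1$ suffices. If $G(\theta)=0$, then $G'(\theta)=0$ by part 1. Otherwise put $s=\delta^{1/4}\sqrt{G(\theta)}\le\sqrt\delta$, so that $\theta-s\ge\sqrt\delta$. Taylor's formula gives

$$0\le\min_\pm G(\theta\pm s)\le G(\theta)-s|G'(\theta)|+C\delta^{-1/2}s^2.$$

Dividing by $s$ proves the claim. ∎

*Proof of Proposition 1.* A Bayes DRO policy exists. Indeed, by (1) it suffices to maximize the continuous function $-\theta^{-1}[\log(1-\theta\,\mathbf E\max_aU_a(X,\theta))+\delta]$ over $[\sqrt{8\delta},\bar\theta]$, and then choose a best action in each context; compare [17, Proposition 2].

Take $\bar Q=Q(\overline\Pi)$. Lemma 1 shows that $G(\bar\pi,\theta^*)=\partial_\theta G(\bar\pi,\theta^*)=0$ and that all deficits are nonnegative. In particular, $\bar\pi(X)$ maximizes $U_a(X,\theta^*)$ almost surely.

Since $\gamma\le C$, we may assume $t\le1$. Fix $a\ne b$, and put

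$$S=\{x:\bar\pi(x)=a,\ |D^{ab}(x,\theta^*)|\le t\},\qquad w=P_X(S).$$

Switching $\bar\pi$ to $b$ on $S$ gives a policy with deficit at most $tw$ at $\theta^*$. Lemma 1 yields $|\partial_\theta D^{ab}_S(\theta^*)|\le C\delta^{-1/4}\sqrt{tw}$. Integrating Assumption 3.1 over $S$, with the pair in increasing order, gives

$$\lambda w\le Ltw+|\partial_\theta D_S^{ab}(\theta^*)|\le C\delta^{-1/4}\sqrt{tw}.$$

Thus $w\le Ct/\gamma$. Summing over the pairs completes the proof. ∎

*Proof of Lemma 2.* Since $\gamma\le C$, we may assume $k\zeta\le1$. Write $\theta_i=\theta_{\pi_i}$, so that $G(\pi_i,\theta_i)\le\zeta$. We first work under Assumption 3.2.

Let $\tau_i=\max(\pi_1,\dots,\pi_i)\in\Pi^j$. For $2\le i\le k$ and $a<b$, consider the cell $S=\{\tau_{i-1}=a,\ \pi_i=b\}$ and put $f_S=D^{ab}_S$. Cells are indexed by $(i,a,b)$, so there are at most $kd^2$ of them. Telescoping gives

$$\sum_Sf_S(\theta)=G(\pi_1,\theta)-G(\tau_k,\theta)\qquad\text{for all }\theta.\tag{5}$$

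Switching $\pi_i$ to $a$ on $S$ produces a splice of $\tau_{i-1}$ and $\pi_i$. Its value is at most $\bar Q$, so its deficit $G(\pi_i,\theta_i)+f_S(\theta_i)$ is nonnegative. Hence $f_S(\theta_i)\ge-\zeta$, and Lemma A1 gives

$$f_S(\theta_1)\ge-e^{L\bar\theta}\zeta.\tag{6}$$

At $\theta_1$, the right side of (5) is at most $\zeta$. Together with (6), this yields

$$\sum_S|f_S(\theta_1)|\le Ck\zeta,\qquad G(\tau_k,\theta_1)\le Ck\zeta.$$

Sum Assumption 3.2 over the cells at $\theta_1$. By the derivative of (5) and Lemma 1,

$$\lambda\sum_SP_X(S)\le L\sum_S|f_S(\theta_1)|+|\partial_\theta G(\pi_1,\theta_1)|+|\partial_\theta G(\tau_k,\theta_1)|\le C\delta^{-1/4}\sqrt{k\zeta}.$$

Since $m(\tau_k)-m(\pi_1)\le d\sum_SP_X(S)$, the first inequality follows.

For the second, use $\tau_i'=\min(\pi_i,\dots,\pi_k)$ and the cells $S=\{\pi_i=a,\ \tau'_{i+1}=b\}$ with $a<b$. Switching $\pi_i$ up to $b$ gives $f_S(\theta_i)\le\zeta$. Lemma A1 then gives $f_S(\theta_k)\le e^{L\bar\theta}\zeta$. Now $\sum_Sf_S=G(\tau'_1,\cdot)-G(\pi_k,\cdot)$, and the same calculation applies at $\theta_k$.

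Under Assumption 3.1, every policy has value at most $\bar Q$, so we may switch on any measurable set. For the first inequality, split each cell into the parts where $D^{ab}(x,\theta_1)$ is negative and nonnegative. On each part the sign is constant, so integration gives the segmentwise inequality at $\theta_1$. On the nonnegative part, (6) is immediate. On the negative part, Lemma A1 applied to each $x$ gives $-\zeta\le f_S(\theta_i)\le e^{-L\bar\theta}f_S(\theta_1)$, which is (6). The rest is unchanged. For the second inequality, split by the sign at $\theta_k$ and use the second claim of Lemma A1. ∎

*Proof of Theorem 1.* Take $k$ members of $\Pi(t)$. Lemma 2 applies with $j=\lceil\log_2k\rceil$ and $\zeta=t+(4k)^{3/4}\Delta$. Wherever the policies disagree, their maximum exceeds their minimum by at least one. Hence, for a constant $C_1$,

$$P_X(\pi_1,\dots,\pi_k\text{ do not all agree})\le\max_im(\pi_i)-\min_im(\pi_i)+C_1\rho k^{7/8}.\tag{7}$$

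Partition $\Pi(t)$ into at most $C/r$ bins, on each of which $m$ varies by at most $r/2$. If $r\ge4C_1\rho$, then (7) with $k=2$ shows that each bin has diameter at most $r$.

Suppose $r<4C_1\rho$, and fix a bin. Start with any member $\pi_1$ and $B=\varnothing$. While some member $\pi$ has $P_X(\{\pi\ne\pi_1\}\setminus B)>r/4$, select it and add $\{\pi\ne\pi_1\}$ to $B$. After $k\ge2$ policies have been selected, including $\pi_1$, inequality (7) gives

$$kr/8\le P_X(B)\le3C_1\rho k^{7/8}.$$

The procedure therefore stops with $k\le(24C_1\rho/r)^8$ and $P_X(B)\le r(24C_1\rho/r)^8$.

Any two members of the bin now disagree outside $B$ with probability at most $r/2$. If $P_X(B)\le r/2$, the bin has diameter at most $r$. Otherwise, apply (2) to $P_X(\cdot\mid B)$ with diameter $r/(2P_X(B))$. This covers the bin by at most $(C\rho/r)^{8dV}$ sets of $P_X$-diameter at most $r$. ∎

### A.4 Proof of the Statistical Performance Guarantee in Section 4.1

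For a class $\Gamma$, let $\hat\kappa(\Gamma)=\int_0^1\sqrt{\log N(s^2,\Gamma,P_n)}\,ds$. The next lemma is a distribution-dependent version of the uniform bound in [17].

**Lemma A3.** For a fixed class $\Gamma$, with probability at least $1-\varepsilon$,

$$\sup_{\pi\in\Gamma}|\hat Q(\pi)-Q(\pi)|\le C\left(\ell_n+\mathbf E\hat\kappa(\Gamma)/\sqrt n\right).$$

*Proof.* Define

$$Z_y=\sup_{\pi\in\Gamma}\left|\frac1n\sum_iw_i(\pi)\mathbf 1\{Y_i>y\}-P_0\big(Y(\pi(X))>y\big)\right|,\qquad Z=\int_{-1}^1Z_y\,dy.$$

The summands are unbiased and lie in $[0,1/\eta]$. The $L^2(P_n)$ distance between the summands for $\pi$ and $\pi'$ is at most $\sqrt{P_n(\pi\ne\pi')}/\eta$. By (3), $\mathbf EZ\le C(1+\mathbf E\hat\kappa(\Gamma))/\sqrt n$. Changing one observation changes $Z$ by at most $2/(\eta n)$. McDiarmid's inequality gives $Z\le\mathbf EZ+C\ell_n$ with probability at least $1-\varepsilon$.

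It remains to show $|\hat Q-Q|\le CZ$. Normalizing the weights changes each tail estimate by at most $|n^{-1}\sum_iw_i(\pi)-1|$, which is at most $Z_y$ for every $y<0$. Integrating the tails gives

$$\left|\int u_\theta\,d\hat\mu_\pi-U(\pi,\theta)\right|\le Z\qquad\text{for all }\theta>0.$$

Put $\underline\alpha=1/\bar\theta$ and $z=e^{2\bar\theta}Z$. Both Laplace transforms are at least $e^{-\theta}$, so $|\hat\phi-\phi|\le z$ for $\alpha\ge\underline\alpha/2$. In particular, $\hat Q\ge Q-z$, and $\hat\phi\le Q+z$ on this range.

By Assumption 2 and concavity, $\phi(\pi,\underline\alpha/2)\le\phi(\pi,\underline\alpha)$. For $\alpha<\underline\alpha/2$, concavity of $\hat\phi$ therefore gives

$$\hat\phi(\pi,\alpha)\le\hat\phi(\pi,\underline\alpha/2)+\big[\hat\phi(\pi,\underline\alpha/2)-\hat\phi(\pi,\underline\alpha)\big]_+\le Q(\pi)+3z.$$

Thus $|\hat Q-Q|\le3z$. ∎

*Proof of Theorem 2.* Let $\chi=\sup_{\pi,\pi'\in\Pi}|P_n(\pi\ne\pi')-P_X(\pi\ne\pi')|$. A cover of $\Pi$ yields a cover of the disagreement sets by taking pairs. Hence (2) and (3) give $\mathbf E\chi\le C\sqrt{V/n}$.

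For $s^2\ge2\chi$, we have $N(s^2,\Pi(t),P_n)\le N(s^2/2,\Pi(t),P_X)$. Use Theorem 1 on this range and (2) below it. Writing $\log_+=\max(\log,0)$,

$$\hat\kappa(\Pi(t))\le C+C\sqrt V\int_0^1\sqrt{\log_+\frac{C\rho}{s^2}}\,ds+C\sqrt V\int_0^{\min(1,\sqrt{2\chi})}\sqrt{\log\frac C{s^2}}\,ds.$$

The two integrals are at most $C\sqrt\rho$ and $C\chi^{1/3}$. By Jensen's inequality, $\sqrt{V/n}\,\mathbf E\chi^{1/3}\le C(V/n)^{2/3}\le Cr_n$. Also $\sqrt{V\rho/n}=r_n^{3/4}(t+\Delta)^{1/4}$. For each fixed $t$, Lemma A3 thus gives, with probability at least $1-\varepsilon$,

$$\sup_{\Pi(t)}|\hat Q-Q|\le C\left(\ell_n+r_n+r_n^{3/4}(t+\Delta)^{1/4}\right).\tag{8}$$

Put $t_0=\ell_n+r_n+r_n^{3/4}\Delta^{1/4}$. Apply (8) at $t=2^it_0$ with failure probability $2^{-i-1}\varepsilon$, for each $i\ge0$. With probability at least $1-\varepsilon$,

$$\sup_{\Pi(2^it_0)}|\hat Q-Q|\le C_22^{i/2}t_0\qquad\text{for all }i\ge0.\tag{9}$$

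Let $i\ge0$ be the least index with $\hat\pi\in\Pi(2^it_0)$. This set also contains a maximizing sequence for $Q$ over $\Pi$. Since $\hat\pi$ maximizes $\hat Q$, (9) gives $R(\hat\pi)\le2C_22^{i/2}t_0$.

If $i\ge1$, then also $R(\hat\pi)>2^{i-1}t_0$, so $2^{i/2}\le4C_2$. In either case $R(\hat\pi)\le Ct_0$, and (9) gives $|\hat Q(\hat\pi)-Q(\hat\pi)|\le Ct_0$. ∎

*Proof of Theorem 3.* Condition on the first half of the data. Apply Lemma A3 to each singleton $\{\hat\pi_j\}$ with failure probability $2^{-j-2}\varepsilon$. With probability at least $1-\varepsilon/2$, all validation errors are at most $C(\ell_n+\sqrt{j/n})$. Using $C\sqrt j\le j+C^2/4$ and enlarging $C$,

$$|\hat Q_2(\hat\pi_j)-Q(\hat\pi_j)|\le C\ell_n+j/\sqrt n.$$

The selection rule then gives, for every candidate,

$$Q(\tilde\pi)\ge Q(\hat\pi_j)-2j/\sqrt n-C\ell_n.\tag{10}$$

Below we use one further event of probability at least $1-\varepsilon/2$, chosen according to deterministic cases.

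By Lemma A3 and (2), $R(\hat\pi_0)\le C(\ell_n+\sqrt{V/n})$. With (10), this settles the case $\sqrt{V/n}\le r_n$.

For the remaining case, let $\Lambda\ge2$ be a large constant. If $\Delta\le\Lambda(\ell_n+r_n)$, Theorem 2 gives $R(\hat\pi_0)\le C\Lambda^{1/4}(\ell_n+r_n)$, and (10) finishes the proof.

Suppose instead that $\Delta>\Lambda(\ell_n+r_n)$. Values lie in $[0,1]$, so the supremum defining $\Delta$ is attained at some $j$. Put

$$T=Q(\Pi^j)-Q(\Pi)=2^{3j/4}\Delta.$$

Since $T\le1$ and $\Delta\ge n^{-1/2}$, we have $j\le\log_2n$, so $\hat\pi_j$ is a candidate. For every $l\ge0$,

$$Q(\Pi^{j+l})-Q(\Pi^j)\le2^{3(j+l)/4}\Delta=2^{3l/4}T.$$

Thus $\Delta(\Pi^j)\le T$. By Lemma A2, the quantity $r_n$ for $\Pi^j$ is at most

$$C\big((j+1)2^j\big)^{2/3}r_n\le C2^{3j/4}r_n\le CT/\Lambda.$$

Also $\ell_n+j/\sqrt n\le CT/\Lambda$. Apply Theorem 2 to $\Pi^j$ and then use (10):

$$Q(\tilde\pi)\ge Q(\Pi)+T-CT\big(\Lambda^{-1}+\Lambda^{-3/4}\big).$$

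Here $C$ does not depend on $\Lambda$. For $\Lambda$ large enough, we conclude that $R(\tilde\pi)\le0$. ∎

### A.5 Proof of the Statistical Lower Bound in Section 4.2

Constants in this subsection are universal, and $c_0$ is taken small enough. We begin with two observations.

First, $z\mapsto-\theta^{-1}\log(1-\theta z)$ has derivative at least one for $0\le z<1/\theta$. Evaluating the dual objective of $\pi'$ at $1/\theta_\pi$ gives

$$Q(\pi')-Q(\pi)\ge U(\pi',\theta_\pi)-U(\pi,\theta_\pi)\quad\text{whenever the right side is nonnegative}.\tag{11}$$

This comparison involves only the two reward laws. We also have $u_\theta(1)\ge1/2$ for $\theta\le1$.

Second, suppose two instances differ only in $q_2$, by $2t$, on contexts of total mass $w$. Bernoulli laws with parameters in $[1/8,7/8]$ that differ by $2t$ have KL divergence at most $40t^2$. The two sample laws therefore have divergence at most $20nwt^2$. Assouad's lemma applies whenever

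$$nwt^2\le1/64.\tag{12}$$

**Part 1: the term involving $V$.** Let $V\ge2$ and $v=V-1$. Take shattered points $x_0,\dots,x_v$. Give $x_0$ mass $1-\rho$ and each other point mass $\rho/v$. Let $\mu_0$ be the Bernoulli$(1/2)$ law, and let $\theta_0$ solve (1) for this law. By (4), $\theta_0\le C\sqrt\delta$. Put

$$q^\circ=\frac{u_{\theta_0}(1)}{2u_{\theta_0}(y_1)}\in\left[\frac12,\frac1{2y_1}\right],$$

where the upper bound uses concavity of $u_{\theta_0}$. For $\omega\in\{\pm1\}^v$ and $t\le1/8$, define

$$q_1(x_0)=\tfrac14,\quad q_2(x_0)=\tfrac12,\qquad q_1(x_i)=q^\circ,\quad q_2(x_i)=\tfrac12+\omega_it\quad(i\ge1).$$

Action 2 is better at $x_0$ for every $\theta$. At the other points,

$$D^{12}(x_i,\theta)=\omega_it\,u_\theta(1)+\psi(\theta),\qquad\psi(\theta)=\tfrac12u_\theta(1)-q^\circ u_\theta(y_1).$$

We have $\psi(\theta_0)=0$. Also $|\psi'|\le C\lambda$, since $1-y_1$ and $q^\circ-1/2$ are both at most $C\lambda$.

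Consider any policy with $\pi(x_0)=2$. Its reward law is within $1$-Wasserstein distance $C\rho(\lambda+t)$ of $\mu_0$. For $s\le1$, the tilted variance is a Lipschitz function of the integrals of $e^{-sy}$, $ye^{-sy}$ and $y^2e^{-sy}$, because the first is at least $1/e$. These three integrands are uniformly Lipschitz on $[0,1]$. Hence the tilted variances of the two laws differ by at most $C\rho(\lambda+t)$.

Subtracting the two versions of (1), and using (4),

$$c\,|\theta_\pi^2-\theta_0^2|\le\left|\int_{\theta_0}^{\theta_\pi}s\operatorname{Var}^\pi_s\,ds\right|\le C\theta_0^2\rho(\lambda+t).$$

It follows that $|\theta_\pi-\theta_0|\le C\sqrt\delta\,\rho(\lambda+t)$, and so

$$|\psi(\theta_\pi)|\le C_3\big(\gamma\rho+\lambda\sqrt\delta\,t\big).$$

Choose

$$\rho=\min\left\{1,\ (v/n)^{1/3}(64C_3\gamma)^{-2/3}\right\},\qquad t=\frac18\sqrt{\frac v{n\rho}}.$$

For small $c_0$, we have $64C_3\gamma\le1$ and $C_3\lambda\sqrt\delta\le1/8$. Then $\rho\ge v/n$, so $t\le1/8$. Moreover, (12) holds with $w=\rho/v$, and $C_3\gamma\rho\le t/8$. Thus

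$$\omega_iD^{12}(x_i,\theta_\pi)\ge t/4\qquad\text{whenever }\pi(x_0)=2.$$

Call action 2 correct at $x_0$ and at points with $\omega_i=1$, and action 1 correct elsewhere. Starting from any policy, first correct its action at $x_0$. By (11), this does not reduce its value. Then correct the other points one at a time. Each correction gains at least $t\rho/(4v)$, again by (11). The final policy agrees on the support with a member of $\Pi$.

The regret is therefore at least $t\rho/(4v)$ times the number of incorrect signs. Assouad's lemma gives

$$\max_\omega\mathbf E\,R(\check\pi)\ge\frac{t\rho}{16}=\frac1{128}\sqrt{\frac{v\rho}n}\ge c\min\{\sqrt{V/n},\,r_n\}.$$

For $\delta=0$, the same argument applies with $u_0(y)=y$, $\theta_\pi=\theta_0=0$ and $\rho=1$.

**Part 1: the term $n^{-1/2}$.** Put all mass on one shattered point, and let $q_1=1/2$. Let $F(q)$ be the robust value of a Bernoulli$(q)$ reward. It is continuous on $[1/8,7/8]$, since the dual objective is Lipschitz in $q$ uniformly over $\theta\le1$. By (11), its difference quotients there are at least $1/2$.

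Action 1 has value $y_1F(1/2)$. Pinsker's inequality gives $F(1/2)\ge1/2-\sqrt{\delta/2}$. For small $c_0$,

$$F(1/4)\le1/4\le y_1F(1/2)\le F(1/2).$$

Hence some $q^*\in[1/4,1/2]$ has $F(q^*)=y_1F(1/2)$. Take $q_2=q^*\pm t$ with $t=1/(8\sqrt n)$. The wrong action loses at least $t/2$, and (12) holds. The worst-case expected regret is at least $t/8$. This argument also covers $\delta=0$, and it settles the case $V=1$.

**Part 2.** Let $X$ be uniform on $\{1,\dots,V\}\times\{\pm1\}$. Let $\pi_\omega$ choose action 2 at $(i,s)$ exactly when $s=\omega_i$. The class $\Pi=\{\pi_\omega:\omega\in\{\pm1\}^V\}$ has VC dimension $V$.

In instance $\omega$, put $q_1\equiv1/2$ and $q_2(i,s)=1/2+ts\omega_i$, with $t=\frac18\sqrt{V/n}$. If $\omega'$ differs from $\omega$ in $k$ coordinates, then

$$U(\pi_\omega,\theta)-U(\pi_{\omega'},\theta)=kt\,u_\theta(1)/V\qquad\text{for every }\theta.$$

By (11), $R(\pi_{\omega'})\ge kt/(2V)$. Condition (12) holds with $w=1/V$, so Assouad's lemma gives worst-case expected regret at least $t/8$. ∎

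### A.6 Proof of the Bayes DRO Policy Result in Section 5

*Upper bound.* On each cube, a set $\pi^{-1}(a)$ is defined by $d-1$ polynomial inequalities of bounded degree. Hence $\Pi_h$ has dimension at most $C'h^{-p}$.

Let $\pi^\circ\in\Pi_h$ use as scores the Taylor polynomials of $U_a(\cdot,\theta^*)$ at the cube centers. In every context, its loss in $U_a(x,\theta^*)$ relative to the best action is at most $C'h^\beta$. The loss is zero unless $\operatorname{gap}(x)\le C'h^\beta$. Proposition 1 gives

$$\Delta(\Pi_h)\le\phi(\bar\pi,1/\theta^*)-\phi(\pi^\circ,1/\theta^*)\le e^{\bar\theta}\big(U(\bar\pi,\theta^*)-U(\pi^\circ,\theta^*)\big)\le C'h^{2\beta}.$$

Apply Theorem 2, and use $r_n^{3/4}\Delta^{1/4}\le r_n+\Delta$. Both expectations in Theorem 5 are at most

$$C'\left(n^{-1/2}+(nh^p)^{-2/3}+h^{2\beta}\right).$$

The choice of $h$ gives the stated rate.

*Lower bounds.* The $n^{-1/2}$ construction in Appendix A.5 extends to $[0,1]^p$ with constant purchase probabilities.

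For the other term, use the first construction of Appendix A.5. Put $x_0$ at the origin, and place $x_1,\dots,x_v$ on a grid in $[1/2,1]^p$ with spacing of order $v^{-1/p}$. Extend $q_1$ by a fixed smooth interpolation between $1/4$ at the origin and $q^\circ$ on $[1/2,1]^p$. Set

$$q_2=\tfrac12+t\sum_{i=1}^v\omega_ib_i,$$

where the $b_i$ are rescaled copies of a smooth bump with values in $[0,1]$. They have disjoint supports of width of order $v^{-1/p}$, with $b_i(x_i)=1$ and $b_i(x_0)=0$. For large enough $H$, both purchase probabilities lie in the Hölder ball whenever $t=O(v^{-\beta/p})$.

For fixed $\delta>0$, take $v\asymp n^{p/(3\beta+p)}$. For large $n$, the construction has $t\le(v/n)^{1/3}\asymp v^{-\beta/p}$. Its regret is at least of order $(v/n)^{2/3}\asymp n^{-2\beta/(3\beta+p)}$.

For $\delta=0$, take $v\asymp n^{p/(2\beta+p)}$ and $\rho=1$. Then $t\asymp\sqrt{v/n}\asymp v^{-\beta/p}$, and the regret is at least of order $n^{-\beta/(2\beta+p)}$. ∎
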